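\documentclass[12pt,letterpaper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\title[Discrete scalar curvature and topology]{Discrete scalar curvature and topology under uniform convergence of metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ric}{\mathrm{Ric}}
\newcommand{\Rm}{\mathrm{Rm}}
\newcommand{\sorc}{\mathrm{SORC}}
\newcommand{\sfc}{\mathrm{SFC}}
\newcommand{\hth}{h_{\theta\theta}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}

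\begin{abstract}
Positive scalar curvature restricts the topology of a closed manifold. We ask whether the discrete scalar curvatures of densely sampled random geometric graphs do the same when the sampled metrics converge only uniformly, so that they may oscillate within a single edge. For scalar Ollivier-Ricci curvature, the answer is no in dimensions $n\geq3$: every smooth metric is a uniform limit of metrics whose graphs have arbitrarily large rescaled curvature at every node. For centered and rescaled mean Forman curvature, the answer is yes for all $n\geq2$: lower bounds pass to the limit, and a positive lower bound forces a metric of positive scalar curvature. The proof uses the volumes of balls of one radius only. It also establishes the generalized Geroch conjecture, with the sharp constant and at every radius, for metrics on the $n$-torus that are uniformly close to a flat metric.
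\end{abstract}

\maketitle

\section{Introduction}

Scalar curvature is the weakest of the classical curvature invariants, yet its sign has global consequences. For example, a torus carries no metric of positive scalar curvature \cite{SY,GL}. Lower bounds on scalar curvature are also remarkably stable. Although curvature involves two derivatives of the metric, Gromov \cite{Gromov} proved that these bounds survive uniform convergence of metrics (see also \cite{Bamler,BG,MY}). These two properties are natural tests for any generalized notion of scalar curvature.

Several such notions exist for graphs. Ollivier \cite{Ollivier} used optimal transport to define a Ricci curvature $\kappa_G(x,y)$ for the edges of a graph $G$, and he asked what properties its average at a node might have \cite{OllivierSurvey}. Building on the convergence theorems of \cite{Hoorn,TW}, Hickok and Blumberg \cite{HB} introduced the \emph{scalar Ollivier-Ricci curvature}
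\[
\sorc(x)=\frac1{\deg(x)}\sum_{y\sim x}d_G(x,y)^2\,\kappa_G(x,y)\,.
\]
They proved that, on dense random geometric graphs with connection threshold $\epsilon\to0$ in an $n$-manifold $M$, the rescaled quantity
\[
\widehat{\sorc}(x)=\frac{2(n+2)^2}{\epsilon^4}\,\sorc(x)
\]
converges to scalar curvature. A simpler candidate, due to Sreejith et al.\ \cite{Sreejith}, averages Forman's edge curvature \cite{Forman}. It ignores the edge weights:
\[
\sfc(x)=\frac1{\deg(x)}\sum_{y\sim x}\big(4-\deg(x)-\deg(y)\big)\,.
\]
If the graph has $N$ nodes and $v_n$ is the volume of the Euclidean unit ball, the appropriate normalization of this \emph{scalar Forman curvature} is
\[
\widehat{\sfc}(x)=\frac{3(n+2)}{\epsilon^2}\Big(2+\frac{\sfc(x)}{\bar k}\Big)\,,\qquad \bar k=\frac{Nv_n\epsilon^n}{\vol(M)}\,.
\]
It converges to scalar curvature as well (Lemma~\ref{lem:sampling}), for the same reason as the ball-counting estimator of \cite{HB0}.

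Convergence theorems of this kind fix a smooth metric and then shrink $\epsilon$. They take effect only once the metric is close to its Taylor polynomial across every edge, which is rarely known for a given data set. We therefore let the metric vary with the graph, and we assume only that the metrics converge uniformly.

\subsection*{Contributions}

We show that in this setting the two discrete curvatures behave in opposite ways. A \emph{sampling sequence with limit $g$} consists of smooth metrics $g_i$ on a closed manifold $M$ that converge uniformly to $g$, together with random geometric graphs $G_i$ on $(M,g_i)$ that have thresholds $\epsilon_i\to0$ and $N_i\geq\epsilon_i^{-6n}$ nodes. The last condition includes the sampling regime of \cite{HB}. We assume no bound on the derivatives of $g_i$, and no relation between $\epsilon_i$ and the rate at which $g_i\to g$.

Our first result is that positive scalar Ollivier-Ricci curvature then places no restriction on $M$ or $g$.

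\begin{theorem}[Theorem~\ref{thm:flex}]\label{intro:flex}
Let $g$ be a smooth metric on a closed manifold of dimension $n\geq3$. There is a sampling sequence with limit $g$ such that $\min_{x\in G_i}\widehat{\sorc}(x)\to+\infty$ in probability.
\end{theorem}

Our main theorem is that scalar Forman curvature passes both tests.

\begin{theorem}[Theorem~\ref{thm:main}]\label{intro:main}
Let $n\geq2$, and consider a sampling sequence whose limit is a continuous metric $g$. Suppose that $\min_{x\in G_i}\widehat{\sfc}(x)\geq K$ with probability that does not tend to $0$. Then $g$ is a uniform limit of smooth metrics with scalar curvature at least $K-o(1)$. In particular:
\begin{enumerate}
\item if $g$ is smooth, then its scalar curvature is at least $K$;
\item if $K>0$, then $M$ carries a metric of positive scalar curvature.
\end{enumerate}
\end{theorem}

The degrees of a geometric graph measure balls of a single radius, and this is the main difficulty. Gromov's volumic scalar curvature, as developed in \cite{Deng}, compares balls of \emph{all} small radii with model balls. The stability theorem of \cite{Deng} requires this range of radii to stay fixed along the sequence. (See also \cite{WW} on small balls in metrics of low regularity.) For one radius, the basic question is the generalized Geroch conjecture, which Guth \cite{GuthICM} attributes to Gromov. It asserts that, for each $r>0$, the universal cover of any Riemannian $n$-torus contains a ball of radius $r$ and volume at least $v_nr^n$. Guth \cite{Guth} proved this with a smaller constant, Burago and Ivanov \cite{BI} proved the asymptotic version as $r\to\infty$, and Chodosh and Vikman \cite{CV} recently proved the case $n=2$. Our method proves the conjecture near flat metrics in every dimension.

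\begin{theorem}[Theorem~\ref{thm:torus}]
For each $n\geq2$ there is a $\delta>0$ with the following property. Let $g$ be a smooth, non-flat metric on the $n$-torus that is within uniform distance $\delta$ of a flat metric. Then for every $r>0$, some ball of radius $r$ in the universal cover has volume greater than $v_nr^n$.
\end{theorem}

The proof of Theorem~\ref{intro:main} has three parts. In Section~\ref{sec:volume}, we expand the volume of a ball to second order in a perturbation of the metric whose derivatives are uncontrolled. The linear term detects linearized scalar curvature at every frequency. The remaining oscillations enlarge balls on average, and very fast ones are strongly penalized because they create shortcuts. In Section~\ref{sec:local}, we use this expansion to bound scalar curvature after running Ricci flow for a time comparable to $\epsilon^2$. This leaves an error that is quadratic in the full curvature tensor. In Section~\ref{sec:main}, we show that the subsequent flow gains enough scalar curvature to absorb the error.

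The use of Ricci flow for uniform limits is due to Bamler \cite{Bamler} and Burkhardt-Guim \cite{BG}. Our second-order calculation is a finite-radius analogue of the calculation of Brill and Deser \cite{BD} for mass. We choose coordinates by means of the energy used in non-Euclidean elasticity \cite{LP}.

\section{Background and Assumptions}

Throughout, $M$ is a closed connected manifold of dimension $n\geq2$. The constants $C,c>0$ may change from line to line. We write $a_-=\max(-a,0)$ and $\langle y\rangle=(1+|y|^2)^{1/2}$. The Euclidean metric is $I$, and $B(x,r)$ is a Euclidean ball. The uniform distance from $g$ to a reference metric $\bar g$ is $\|g-\bar g\|_\infty=\sup|g-\bar g|_{\bar g}$.

\subsection{Scalar curvature and the volume of balls}

Let $S_g$ be the scalar curvature of a smooth metric $g$, and let $B^g(x,\epsilon)$ be a geodesic ball. Let $Pf(x)$ be the mean of $f$ over $B^g(x,\epsilon)$ with respect to Riemannian volume. We define
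\begin{equation}\label{eq:Seps}
S^\epsilon_g(x)=\frac{6(n+2)}{\epsilon^2}\Big(1-\frac{\vol B^g(x,\epsilon)}{v_n\epsilon^n}\Big)\,,\qquad
F^\epsilon_g=\frac12\big(S_g^\epsilon+PS_g^\epsilon\big)\,.
\end{equation}
For fixed $g$, both converge uniformly to $S_g$ as $\epsilon\to0$ \cite{Gray}. Note that $S_g^\epsilon\geq K$ everywhere implies $F_g^\epsilon\geq K$ everywhere.

For a symmetric $2$-tensor $h$ on $\R^n$, we write
\[
S_{I+\lambda h}=\lambda Lh+\lambda^2S^{(2)}(h)+\mathcal O(\lambda^3)\,,\qquad Lh=\dv\dv h-\Delta\tr h\,.
\]
The term $S^{(2)}(h)$ is a sum of contractions of $h\otimes\nabla^2h$ and $\nabla h\otimes\nabla h$. The linearized curvature tensor is $\Rm^{(1)}(h)$.

\subsection{Random geometric graphs and Ollivier-Ricci curvature}

\begin{definition}
The \emph{random geometric graph} on $(M,g)$ with threshold $\epsilon$ has $N$ nodes, drawn independently from normalized Riemannian volume. Nodes $x\neq y$ are joined by an edge of weight $d_g(x,y)$ when $d_g(x,y)\leq\epsilon$. Let $d_G$ be the shortest-path metric, and let $\mu_x$ be the uniform measure on the neighbors of $x$. The \emph{Ollivier-Ricci curvature} of an edge is $\kappa_G(x,y)=1-W_1(\mu_x,\mu_y)/d_G(x,y)$, where $W_1$ is the $1$-Wasserstein distance for $d_G$.
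\end{definition}

We need the following extension of Ollivier's expansion to weighted manifolds.

\begin{theorem}[Theorem 1.1 in \cite{ALP}]\label{thm:ALP}
Fix a smooth metric $g$ and a smooth function $\rho>0$ on $M$. Let $\mu_x$ be the normalized restriction of $\rho\vol_g$ to $B^g(x,\epsilon)$. If $y=\exp_x(sv)$, where $|v|=1$ and $s\leq\epsilon$, then
\[
W_1(\mu_x,\mu_y)=s\Big(1-\frac{\epsilon^2}{2(n+2)}(\Ric-2\nabla^2\log\rho)(v,v)+\mathcal O(\epsilon^3)\Big)\,.
\]
\end{theorem}

\subsection{Ricci flow}

We write $g_t$ for the Ricci flow of $g$, and $\tilde g_t$ for its Ricci-DeTurck flow with respect to a background metric $\bar g$. The two flows differ by diffeomorphisms. On $\R^n$, the background is $I$, and initial metrics are smooth and equal to $I$ outside a compact set. Their Ricci flows have bounded curvature and are unique \cite{CZ}.

\begin{theorem}[\cite{Simon,KL}; see also \cite{BG}]\label{thm:flow}
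For every $\beta>0$ there is a $\delta=\delta(n,\beta)>0$ such that the following holds. If $\|g-\bar g\|_\infty\leq\delta$, then the flows exist up to a time $t_0>0$ that depends only on $n$, $\beta$, and bounds for the curvature of $\bar g$ and its derivatives. On $\R^n$, they exist for all time. For $0<t\leq t_0$,
\begin{equation}\label{eq:flow}
|\bar\nabla^k(\tilde g_t-\bar g)|\leq\beta t^{-k/2}\quad(0\le k\leq3)\,,\qquad |\Rm|\leq\beta t^{-1}\,,\qquad|\nabla\Rm|\leq\beta t^{-3/2}\,.
\end{equation}
Higher derivatives of $\tilde g_t$ are bounded by $C_kt^{-k/2}$. The diffeomorphism that relates $g_t$ to $\tilde g_t$ moves points by at most $\beta\sqrt t$.
\end{theorem}

\subsection{Rigidity and truncation}

\begin{theorem}[Theorem 3.1 in \cite{FJM}]\label{thm:FJM}
Let $\Omega\subset\R^n$ be a bi-Lipschitz image of a cube. For each $U\in H^1(\Omega;\R^n)$ there is an $O\in SO(n)$ such that
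\[
\|\nabla U-O\|_{L^2(\Omega)}\leq C\|\dist(\nabla U,SO(n))\|_{L^2(\Omega)}\,.
\]
The constant depends only on $n$ and the bi-Lipschitz constant.
\end{theorem}

\begin{lemma}[Lipschitz truncation \cite{AF}]\label{lem:LT}
Let $X_i$ be compactly supported vector fields on $\R^n$, and let $\lambda_i>0$ satisfy $\lambda_i\|X_i\|_{W^{1,4}}^2\to0$. Then there are smooth fields $X_i'$, supported within distance $1$ of the support of $X_i$, such that $\|X_i-X_i'\|_{H^1}\to0$ and $\lambda_i\|X_i'\|_{C^1}\to0$.
\end{lemma}

Indeed, truncation at level $\ell$ changes $X_i$ on a set of measure at most $C\ell^{-4}\|X_i\|_{W^{1,4}}^4$, and hence by at most $C\ell^{-1}\|X_i\|_{W^{1,4}}^2$ in $H^1$. One lets $\lambda_i\ell_i\to0$ slowly, cuts off, and mollifies.

\section{Scalar Ollivier-Ricci curvature can be made positive when $n\geq3$}

Structure that is much finer than $\epsilon$ can change volume without changing distances. It then acts as a sampling density, whose Laplacian enters $\sorc$.

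Given a distance $d$ and a probability measure $m$, let $\mu_x$ be the normalized restriction of $m$ to the $\epsilon$-ball at $x$. Define
\[
\mathcal S_\epsilon[d,m](x)=\frac{2(n+2)^2}{\epsilon^4}\int d(x,y)\big(d(x,y)-W_1(\mu_x,\mu_y)\big)\,d\mu_x(y)\,.
\]
Suppose that $d=d_g$ and that $m$ is proportional to $\rho\vol_g$, with $g$ and $\rho>0$ smooth. Under $\mu_x$, the vector $\log_xy$ has second moments $\epsilon^2I/(n+2)+\mathcal O(\epsilon^3)$. Theorem~\ref{thm:ALP} therefore gives
\begin{equation}\label{eq:weighted}
\mathcal S_\epsilon[d,m]=S_g-2\Delta_g\log\rho+\mathcal O(\epsilon)\,.
\end{equation}

\begin{lemma}\label{lem:stable}
Fix $\epsilon$, and let $d,m$ be as in \eqref{eq:weighted}. Let $m_k\to m$ weakly, and let $d_k$ be distances on the supports of $m_k$ with $\sup|d_k-d|\to0$. Then $\mathcal S_\epsilon[d_k,m_k]-\mathcal S_\epsilon[d,m]\to0$, uniformly on these supports.
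\end{lemma}
\begin{proof}
Spheres have $m$-measure zero. Hence $\mu^k_{x_k}\to\mu_x$ weakly whenever $x_k\to x$. It follows that the integrand for $(d_k,m_k)$ converges uniformly to the integrand for $(d,m)$, which is continuous. The integrals thus converge along every sequence $x_k\to x$, and $M$ is compact.
\end{proof}

\begin{lemma}\label{lem:conformal}
Let $n\geq3$, let $g$ be smooth, and let $K\in\R$. There are smooth functions $f$ and $\rho\geq1$, with $f$ and $\rho-1$ as small as we wish in the uniform norm, such that $\hat g=e^{2f}g$ satisfies $S_{\hat g}-2\Delta_{\hat g}\log\rho>K$.
\end{lemma}
\begin{proof}
Let $a=(n-1)(n-2)>0$, and write $\log\rho=b-(n-1)f+\psi$ with $b$ constant. The formulas for a conformal change give
\begin{equation}\label{eq:conf}
e^{2f}\big(S_{\hat g}-2\Delta_{\hat g}\log\rho\big)=S_g+a|\nabla f|^2-2\Delta\psi-2(n-2)\nabla f\cdot\nabla\psi\,.
\end{equation}
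Choose an embedding $(x_1,\dots,x_D)$ of $M$ for which all $x_k$ and all $x_k\pm x_l$ with $k\neq l$ are Morse functions. Let $H=\frac12\sum_k|\nabla x_k|^2$. After dilating the embedding, we have $S_g+aH>K$.

Let $f_j=j^{-1}\sum_k\sin(jx_k)$. The functions $r_j=|\nabla f_j|^2-H$ are bounded, and they converge weakly to $0$ by the Riemann-Lebesgue lemma. Let $\psi_j$ be the mean-zero solution of $2\Delta\psi_j=a(r_j-\bar r_j)$, where $\bar r_j$ is the mean of $r_j$. Elliptic estimates and compactness show that $\psi_j\to0$ in $C^1$. Hence the right-hand side of \eqref{eq:conf} converges uniformly to $S_g+aH$. Finally, choose $b_j\to0$ so that $\rho\geq1$.
\end{proof}

\begin{theorem}\label{thm:flex}
If $n\geq3$, then every smooth metric $g$ on $M$ is the limit of a sampling sequence for which $\min_{x\in G_i}\widehat{\sorc}(x)\to+\infty$ in probability.
\end{theorem}
\begin{proof}
Fix $i$. Apply Lemma~\ref{lem:conformal} with $K=i$, so that $\hat g$ and $\rho^{2/n}\hat g$ are within $1/i$ of $g$. Let $m$ be proportional to $\rho\vol_{\hat g}$. By \eqref{eq:weighted}, we can fix $\epsilon=\epsilon_i\leq1/i$ such that $\mathcal S_\epsilon[d_{\hat g},m]>i$.

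We realize $(d_{\hat g},m)$ by the familiar device of a fine network of short paths (compare \cite{LT}). Join each pair of points in a finite $1/k$-net by a minimizing $\hat g$-geodesic. Choose a smooth function $1\leq a_k\leq\rho^{2/n}$ that equals $1$ on these geodesics and equals $\rho^{2/n}$ outside a set of volume $1/k$. The distances of $a_k\hat g$ converge uniformly to $d_{\hat g}$, and the normalized volumes converge to $m$. By Lemma~\ref{lem:stable}, for large $k$ the metric $g_i=a_k\hat g$ has $\mathcal S_\epsilon>i$ with respect to its own distance and volume.

Now sample $N$ nodes from $(M,g_i)$ and let $N\to\infty$. Almost surely, the empirical measures converge and $\sup|d_G-d_{g_i}|\to0$ \cite{Bernstein}. The $d_G$-ball of radius $\epsilon$ at $x$ consists of $x$ and its neighbors, and omitting $x$ has no effect in the limit. By Lemma~\ref{lem:stable}, there is an $N_i\geq\epsilon_i^{-6n}$ for which $\min\widehat{\sorc}>i$ with probability at least $1-1/i$.
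\end{proof}

\section{The volume of a ball to second order}\label{sec:volume}

We now turn to Forman curvature. In this section, we work on $\R^n$ with balls of radius $1$. We call $I+\lambda_ih_i$ a \emph{small perturbation} if the $h_i$ are smooth and bounded in $L^2_{\rm loc}$, the numbers $\lambda_i>0$ tend to $0$, and $\lambda_i\|h_i\|_\infty\to0$. Let $V_i(x)$ be the volume of its unit ball at $x$.

For a unit vector $\theta$, we write $\hth=h(\theta,\theta)$, and $\perp$ denotes projection orthogonal to $\theta$. A bar denotes the mean over $t\in[0,1]$ of a quantity evaluated at $x+t\theta$. Integrals $d\theta$ are over the unit sphere. Define
\begin{align*}
V^{(1)}h(x)&=\frac12\int_{B(x,1)}\tr h-\frac12\int\overline{\hth}\,d\theta\,,\\
Q^\circ(h)(x)&=\int_{B(x,1)}\Big(\frac{(\tr h)^2}8-\frac{|h|^2}4\Big)\\
&\qquad+\frac18\int\Big(\overline{\hth^2}+(n-1)\overline{\hth}^{\,2}+2\,\overline{\hth}\,(\hth-\tr h)(x+\theta)\Big)d\theta\,,\\
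\Xi h(x,\theta,t)&=\Big(h(x+t\theta)\theta-\frac12\int_0^t\nabla\hth(x+s\theta)\,ds\Big)^\perp,\\
\Gamma(h)(x)&=\frac12\int\overline{|\Xi h-\overline{\Xi h}|^2}\,d\theta\,,
\end{align*}
and let $Q=Q^\circ+\Gamma$. For $h\in L^2_{\rm loc}$, we regard $\Xi h-\overline{\Xi h}$ as a distribution, and integrals of $\Gamma(h)$ are infinite unless it is locally square-integrable. We study the remainder
\[
Y_i=\lambda_i^{-2}\big(V_i-v_n-\lambda_iV^{(1)}h_i\big)\,.
\]
We will see that $Q^\circ$ is the contribution of straight paths, and that $\Gamma$ is the gain from bending them.

\subsection{Straight paths}

Let $R=R_i(x,\theta)$ be such that the segment from $x$ to $x+R\theta$ has length $1$ in the metric $g=I+\lambda_ih_i$. The length that a geodesic saves is
\[
\gamma_i(x,\theta)=1-d_g(x,x+R\theta)\geq0\,.
\]
Note that $R\to1$ and $\gamma_i\to0$ uniformly.

\begin{lemma}\label{lem:straight}
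For a small perturbation, we have
\[
Y_i\geq Y_i^\circ+(1-o(1))\lambda_i^{-2}\int\gamma_i\,d\theta\,,\qquad\text{where}\quad\int_{B(y,1)}|Y_i^\circ|\leq C\int_{B(y,3)}|h_i|^2\quad\text{for all }y\,.
\]
If $h_i\to h$ in $L^2_{\rm loc}$, then $Y_i^\circ\to Q^\circ(h)$ in $L^1_{\rm loc}$.
\end{lemma}
\begin{proof}
The unit ball contains $x+t\theta$ for $0\leq t\leq R+(1-o(1))\gamma_i$. Thus the first inequality holds if we define $Y_i^\circ$ like $Y_i$, using the volume $V_i^\circ$ of the region $t\leq R$.

Along a ray, let $a=|\theta|_g-1$ and $b=\sqrt{\det g}-1$. Dropping the index $i$, we have
\[
a=\frac\lambda2\hth-\frac{\lambda^2}8\hth^2+o(\lambda^2)|h|^2\,,\qquad
b=\frac\lambda2\tr h+\lambda^2\Big(\frac{(\tr h)^2}8-\frac{|h|^2}4\Big)+o(\lambda^2)|h|^2\,.
\]
Since $R-1=-\bar a-\int_1^Ra\,dt$,
\begin{multline*}
V^\circ-v_n=\int\Big(\int_0^1b\,t^{n-1}dt-\bar a+\frac{n-1}2(R-1)^2\\+\int_1^R(b\,t^{n-1}-a)\,dt+\mathcal O(|R-1|^3)\Big)d\theta\,.
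\end{multline*}
Let $h^*(x,\theta)=\sup_{0<s\leq1}s^{-1}\int_{1-s}^{1+s}|h(x+t\theta)|\,dt$. Then $|R-1|\leq C\lambda h^*$, and the integral from $1$ to $R$ is at most $C\lambda^2(h^*)^2$ in absolute value. The one-dimensional maximal inequality gives $\|h^*(\cdot,\theta)\|_{L^2(B(y,1))}\leq C\|h\|_{L^2(B(y,3))}$. This proves the bound on $Y_i^\circ$.

Now suppose that $h_i\to h$. By the maximal inequality and approximation of $h$ by continuous tensors, the mean of $h_i(x+t\theta)$ between $t=1$ and $t=R$ converges to $h(x+\theta)$ in $L^2_{\rm loc}(dx\,d\theta)$. Also $(R-1)/\lambda_i\to-\frac12\overline{\hth}$ in the same space. Substitution gives $Q^\circ(h)$.
\end{proof}

Suppose for a moment that $h$ is fixed and smooth. Bend the segment to $x+t\theta+\lambda\zeta(t)$, where $\zeta\perp\theta$ vanishes at the endpoints. Its length changes by
\begin{equation}\label{eq:bend}
\lambda^2\int_0^1\Big(\frac12|\zeta'|^2+h(\theta,\zeta')+\frac12\zeta\cdot\nabla\hth\Big)dt=\lambda^2\int_0^1\Big(\frac12|\zeta'|^2+\zeta'\cdot\Xi h\Big)dt\,,
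\end{equation}
up to $\mathcal O(\lambda^3)$. The geodesic corresponds to the minimizer $\zeta'=\overline{\Xi h}-\Xi h$. The unit ball therefore has volume $v_n+\lambda V^{(1)}h+\lambda^2Q(h)+\mathcal O(\lambda^3)$. For balls of radius $\epsilon$, we define
\[
Q_\epsilon(h)(x)=\frac{6(n+2)}{v_n\epsilon^2}\,Q\big(h(x+\epsilon\,\cdot)\big)(0)\,.
\]
The volume of the unit ball of $I+\lambda h(x+\epsilon\,\cdot)$ is smooth in $(\lambda,\epsilon)$. Comparing coefficients of $\lambda^2$ in the limit $S^\epsilon_g\to S_g$ gives
\begin{equation}\label{eq:consistent}
Q_\epsilon(h)\to-S^{(2)}(h)\qquad\text{for smooth }h\,.
\end{equation}

The linear term sees $Lh$ through a filter that has no zeros.

\begin{lemma}\label{lem:linear}
There is an even, compactly supported distribution $q$ such that
\[
V^{(1)}h=-\frac{v_n}{6(n+2)}\,q*Lh\,.
\]
Its Fourier transform has bounded derivatives of all orders, $\hat q(0)=1$, and $\hat q(\xi)\geq c\langle\xi\rangle^{-3}$.
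\end{lemma}
\begin{proof}
Let $h=Te^{i\xi\cdot y}$ and $r=|\xi|$. The number $V^{(1)}h(0)$ is linear in $T$ and invariant under orthogonal maps that fix $\xi$. It vanishes for $T=\xi\otimes\xi$, which is an infinitesimal change of coordinates. It is therefore a multiple of $\tr T-T(\xi,\xi)/r^2=r^{-2}Lh(0)$.

Let $j(r)=(2\pi/r)^{n/2}J_{n/2}(r)$ be the Fourier transform of the unit ball. The transform of the unit sphere is $nj+rj'$. For $T=I$, we obtain $V^{(1)}h(0)=\frac{n-1}2\big(j(r)-\frac1r\int_0^rj\big)$. Hence
\[
\hat q(\xi)=\frac{3(n+2)}{v_nr^3}\Big(\int_0^rj-rj(r)\Big)=\frac{3(n+2)(2\pi)^{n/2}}{v_nr^3}\int_0^rt^{1-n/2}J_{n/2+1}(t)\,dt\,.
\]
Cooke \cite{Cooke} proved that $\int_0^rJ_\nu>0$ for $\nu>-1$ and $r>0$. Since $t^{1-n/2}$ is positive and nonincreasing, integration by parts gives $\hat q>0$. The Taylor series of $j$ gives $\hat q(0)=1$. As $r\to\infty$, we have $\int_0^rj-rj(r)\to\pi v_{n-1}>0$, which gives the lower bound. Finally, $\hat q$ is bounded and extends to an entire function of exponential type. The remaining claims follow from the Paley-Wiener theorem and Bernstein's inequality.
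\end{proof}

\subsection{Fast oscillations create shortcuts}

The next lemma takes the place of a bound on derivatives of the metric.

\begin{lemma}\label{lem:shortcuts}
Consider a small perturbation with $h_i\rightharpoonup h$ weakly in $L^2_{\rm loc}$. Suppose that $\dv h_i$ is precompact in $H^{-1}_{\rm loc}$ and that $Y_i$ is bounded in $L^1_{\rm loc}$. Then $h_i\to h$ strongly in $L^2_{\rm loc}$, and
\begin{equation}\label{eq:gain}
\liminf_i\int\chi\,(Y_i-Y_i^\circ)\geq\int\chi\,\Gamma(h)
\end{equation}
for every smooth $\chi>0$.
\end{lemma}
\begin{proof}
Because $R\to1$, the quantity $\gamma_i$ is at least the length saved by any change of the segment within a fixed compact subinterval of $(0,1)$, once $i$ is large.

To prove \eqref{eq:gain}, use the paths $x+t\theta+\lambda_i\zeta(x,\theta,t)$, where $\zeta\perp\theta$ is smooth and compactly supported in $x$ and in $t\in(0,1)$. Integrate their lengths against $\chi(x)$. For each $t$ and $\theta$, make the change of variables $x\mapsto x+\lambda_i\zeta$. This yields the integral of \eqref{eq:bend} up to $o(\lambda_i^2)$, with $\chi\,\zeta\cdot\nabla\hth$ replaced by $-\dv_x(\chi\zeta)\,\hth$. That expression is linear in $h_i$, so it passes to the weak limit. The fields $\zeta'$ are dense among normal fields with mean zero in $t$. Optimizing over $\zeta$ and applying Lemma~\ref{lem:straight} gives \eqref{eq:gain}.

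For strong convergence, we use paths that oscillate with $h_i$. Fix $\theta$ and a function $b\in C_c^\infty(0,1)$ with $\int b=1$. Let $X=X_i$ be smooth vector fields with support in a fixed ball. Assume that they are bounded in $H^1$, that they tend to $0$ in $L^2$, and that $\lambda_i\|X_i\|_{C^1}\to0$. Define a path $y(t)$ from $x$ to $x+\theta$ by
\[
y-\lambda b(t)X(y)=x+t\theta\,.
\]
The path is straight unless $x$ lies in a fixed ball $D$. For fixed $t$, the map $x\mapsto y$ is a diffeomorphism, and $\dot y\,dx=(\theta+\lambda J)\,dy$, where
\begin{align*}
\theta+\lambda J&=\operatorname{adj}(I-\lambda b\nabla X)(\theta+\lambda b'X)\,,\\
J&=b\,(\partial_\theta X-\theta\dv X)+o(1)\quad\text{in }L^2\,.
\end{align*}
The endpoints are fixed, so $\iint J\,dy\,dt=0$ exactly. Moreover,
\[
|\theta+\lambda J|_g-|\theta|_g=\lambda\,\theta\cdot J+\lambda^2\Big(\frac12|J^\perp|^2+h_i(\theta,J)-\frac12(h_i)_{\theta\theta}\,\theta\cdot J\Big)+o(\lambda^2)\big(|h_i|^2+|J|^2\big)\,.
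\]
Integrating in $y$ and $t$, we obtain
\begin{multline}\label{eq:fast}
\lambda_i^{-2}\int_D\gamma_i\,dx\geq\int\Big(\frac12(h_i)_{\theta\theta}\,(\dv X+\theta\cdot\partial_\theta X)\\-h_i(\theta,\partial_\theta X)-C|\partial_\theta X|^2\Big)dy-o(1)\,.
\end{multline}
Only derivatives in the direction $\theta$ are penalized. We can therefore make $\dv X$ large at frequencies that are almost orthogonal to $\theta$.

Fix a smooth, compactly supported cutoff $0\leq\psi\leq1$. Let $h_i'$ be mollifications of $h_i$, at scales that tend to $0$ so slowly that $h_i'\to h$ in $L^2_{\rm loc}$. Let $f_i=\psi(h_i-h_i')$. Then $f_i\rightharpoonup0$, so $\hat f_i\to0$ locally uniformly. Also $\dv f_i\to0$ in $H^{-1}$ and $\lambda_i\|f_i\|_{L^4}^2\to0$.

Let $0\leq\alpha\leq1$ be an even bump function on $[-1,1]$, and let $a>0$ be small. Write $\omega=\xi/|\xi|$ and $\alpha_a=\alpha(\omega\cdot\theta/a)$. Define $W_i$ by
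\[
\hat W_i=-\sqrt{-1}\,a^{-3/2}\alpha_a\,\frac{\xi}{|\xi|^2}\,(\hat f_i)_{\theta\theta}\,,
\]
with the multiplier smoothly cut off near $\xi=0$. The multiplier maps $L^4$ to $W^{1,4}$, so Lemma~\ref{lem:LT} provides fields $X_i$ as above with $X_i-\psi W_i\to0$ in $H^1$. Since $W_i\to0$ in $L^2$ and $\nabla W_i\rightharpoonup0$, we may replace $h_i\otimes\nabla X_i$ by $f_i\otimes\nabla W_i$ in \eqref{eq:fast}. By Plancherel's theorem,
\[
\lambda_i^{-2}\int_D\gamma_i\,dx\geq a^{-3/2}\int\alpha_a\Big(c|(\hat f_i)_{\theta\theta}|^2-Ca^{1/2}|\hat f_i|^2\Big)d\xi-o(1)\,.
\]
The left-hand side is nonnegative and the integral on the right is bounded, so we may integrate in $\theta$ by dominated convergence.

We have $\int\alpha_a\,d\theta\leq Ca$. A symmetric matrix $T$ is determined by $T\omega$ and the values $T_{\theta\theta}$ for $\theta\perp\omega$. Hence, for small $a$,
\[
\int\alpha_a|T_{\theta\theta}|^2d\theta\geq ca|T|^2-Ca|T\omega|^2\,.
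\]
Because $\|\hat f_i\omega\|_{L^2}\to0$, it follows that
\[
\lambda_i^{-2}\int_D\int\gamma_i\,d\theta\,dx\geq ca^{-1/2}\|f_i\|_{L^2}^2-o(1)\,.
\]
The left-hand side is independent of $a$, and it is bounded by Lemma~\ref{lem:straight}. Letting $i\to\infty$ and then $a\to0$ shows that $f_i\to0$ in $L^2$.
\end{proof}

\subsection{The sign of the quadratic term}

We can write
\begin{equation}\label{eq:kernel}
Q^\circ(h)(x)=\int h(x+y)\otimes h(x+z)\cdot d\pi(y,z)\,,
\end{equation}
where $\pi$ is a finite, compactly supported, tensor-valued measure that is invariant under $(y,z)\mapsto(-y,-z)$. Also $Q^\circ$ vanishes on constant tensors, because constant metrics are flat.

By Plancherel's theorem, $\int Q^\circ(h)$ and $\int\Gamma(h)$ are given by real quadratic forms $Q^\circ_\xi$ and $\Gamma_\xi$ in $\hat h(\xi)$. Their values at a real matrix $T$ are twice the spatial means of $Q^\circ$ and $\Gamma$ for the wave $T\cos(\xi\cdot y)$. The properties above, together with $|\partial_t\Xi h|\leq C|\nabla h|$, give
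\begin{equation}\label{eq:symbols}
|Q^\circ_\xi(T)|\leq C\min(|\xi|^2,1)|T|^2\,,\qquad0\leq\Gamma_\xi(T)\leq C|\xi|^2|T|^2\,.
\end{equation}

\begin{lemma}\label{lem:TT}
If $T\xi=0$ and $\tr T=0$, then $Q_\xi^\circ(T)+\Gamma_\xi(T)\geq c\min(|\xi|^2,1)|T|^2$.
\end{lemma}
\begin{proof}
Let $\omega=\xi/|\xi|$, $s=\theta\cdot\omega$, and $\sigma(s)=2(1-\cos(|\xi|s))/(|\xi|s)^2\in[0,1]$. For $f(y)=\cos(\xi\cdot y)$, twice the spatial means of $\overline{f^2}$, $\bar f^{\,2}$, and $\bar f\,f(x+\theta)$ are $1$, $\sigma$, and $\sigma+\frac12s\sigma'$, respectively. Up to a term that is constant in $t$, we have $\Xi(fT)=f\,\big(T\theta-T_{\theta\theta}\,\omega/(2s)\big)^\perp$. Therefore
\begin{align*}
Q^\circ_\xi(T)&=\int\Big(-\frac14|T\theta|^2+\frac18T_{\theta\theta}^2\big(1+(n+1)\sigma+s\sigma'\big)\Big)d\theta\,,\\
\Gamma_\xi(T)&=\int(1-\sigma)\Big(\frac12|T\theta|^2+\frac{1-s^2}{8s^2}T_{\theta\theta}^2\Big)d\theta\,.
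\end{align*}
The divergence theorem on the sphere, applied to the field $\sigma(y\cdot\omega)\,T(y,y)\,Ty$, gives
\[
\int\big((n+2)\sigma+s\sigma'\big)T_{\theta\theta}^2\,d\theta=2\int\sigma|T\theta|^2d\theta\,.
\]
Adding the two forms, we obtain the identity
\[
Q_\xi^\circ(T)+\Gamma_\xi(T)=\int(1-\sigma)\Big(\frac14|T\theta|^2+\frac{T_{\theta\theta}^2}{8s^2}\Big)d\theta\,.
\]
The lemma follows because $1-\sigma\geq c\min(|\xi|^2,1)$ on the band $\frac12\leq s\leq\frac34$.
\end{proof}

We call a smooth function $\chi>0$ a \emph{weight} if $|\nabla^k\chi|\leq C_k\chi$ for all $k$. We write
\[
\|h\|_\chi^2=\int\chi\,\big(|h|^2+|\dv h|^2+|\nabla\tr h|^2\big)\,.
\]

\begin{lemma}\label{lem:garding}
Let $\chi$ be a weight and let $\epsilon$ be sufficiently small. Suppose that $\|h\|_\chi$ and $\int\chi Q_\epsilon(h)$ are finite. Then
\begin{equation}\label{eq:garding}
\int\chi\,Q_\epsilon(h)\geq c\int\min(|\xi|^2,\epsilon^{-2})\,\big|\widehat{\sqrt\chi\,h}\big|^2d\xi-C\|h\|_\chi^2\,.
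\end{equation}
If $k$ and all of its derivatives are in $L^2(\chi)$, then the associated bilinear forms satisfy
\begin{equation}\label{eq:bilinear}
\Big|\int\chi\,Q_\epsilon(h,k)+\int\chi\,S^{(2)}(h,k)\Big|\leq C(k)\,\epsilon\,\|h\|_\chi\,,
\end{equation}
where derivatives are moved off $h$ in the second integral. The constants are uniform over mutually comparable weights with common bounds $C_k$.
\end{lemma}
\begin{proof}
Mollification commutes with $\Xi$, so we may assume that $h$ is smooth and $\sqrt\chi\,h\in H^1$. Rescale so that the balls have radius $1$. Then $\phi=\sqrt\chi$ satisfies $|\nabla^k\phi|\leq C\epsilon^k\phi$. Let $f=\phi h$, and let $\|f\|_*^2=\int\min(|\xi|^2,1)|\hat f|^2$. Unmarked norms are $L^2$ norms.

Every symmetric matrix splits as $T=T_0+T_1$, where $T_0$ is as in Lemma~\ref{lem:TT} and $|\xi||T_1|\leq C(|T\xi|+|\xi||\tr T|)$. By Lemma~\ref{lem:TT}, \eqref{eq:symbols}, and the Cauchy-Schwarz inequality, there is an $a=a(n)>0$ such that
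\begin{equation}\label{eq:global}
\int Q^\circ(f)+(1-a)\int\Gamma(f)\geq c\|f\|_*^2-C\|\dv f\|^2-C\|\nabla\tr f\|^2\,.
\end{equation}
It remains to move $\phi$ outside the two forms.

The $L^2(0,1)$ norm of $\Xi h-\overline{\Xi h}$ is the $H^{-1}(0,1)$ norm of $\partial_t\Xi h$. We have $\partial_t\Xi f=\phi\,\partial_t\Xi h+\mathcal O(\epsilon|f|)$, and multiplication by $\phi(x+t\theta)$ has norm at most $(1+C\epsilon)\phi(x)$ on $H^{-1}(0,1)$. Hence, for small $\epsilon$,
\[
(1-a)\int\Gamma(f)\leq\int\phi^2\Gamma(h)+C\epsilon^2\|f\|^2\,.
\]
In \eqref{eq:kernel}, we have
\[
\phi(x)^2\,h(x+y)\otimes h(x+z)=\big(1-(y+z)\cdot\nabla\log\phi(x)+\mathcal O(\epsilon^2)\big)\,f(x+y)\otimes f(x+z)\,.
\]
In the middle term, replacing both arguments of $f$ by $x$ costs at most $C\epsilon\|f\|\|f\|_*$ after integration. The term then vanishes because $\pi$ is even. Thus $\int\phi^2Q^\circ(h)\geq\int Q^\circ(f)-C\epsilon\|f\|\|f\|_*-C\epsilon^2\|f\|^2$. Combining these estimates with \eqref{eq:global} and scaling back proves \eqref{eq:garding}.

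For \eqref{eq:bilinear}, move all translations and derivatives off $h$ to write $\int\chi Q_\epsilon(h,k)=\epsilon^{-2}\int h\cdot A_\epsilon$. The tensor $A_\epsilon$ is built from $\epsilon$-translates of $\chi$, $k$, and their derivatives, so it is a smooth function of $\epsilon$ with values in $L^2(\chi^{-1})$. By \eqref{eq:consistent}, its Taylor coefficients of orders $0$ and $1$ vanish, and the coefficient of order $2$ represents $-\int\chi S^{(2)}(\cdot,k)$. Taylor's theorem completes the proof.
\end{proof}

\section{Ball volumes control scalar curvature after a short time}\label{sec:local}

In this section, $g$ is a smooth metric on $\R^n$ that equals $I$ outside a compact set. Fix $p>n$ and let $w(y)=\langle y\rangle^{-p}$, so that $w*w\leq Cw$. Constants may depend on $n$ and $p$. Let $\varphi$ be the Euclidean heat kernel at time $1$.

\subsection{Preliminary lemmas}

We first show that the extra averaging in $F_g^\epsilon$ loses no information.

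\begin{lemma}\label{lem:forman}
There is a $c>0$ with the following property. If $\|g-I\|_\infty\leq c$ and $\chi$ is an integrable weight with $|\nabla\log\chi|\leq c/\epsilon$, then for every $K\in\R$,
\[
\int\chi\,(S_g^\epsilon-K)\geq c\int\chi\,|S_g^\epsilon-K|-2\int\chi\,(F_g^\epsilon-K)_-\,.
\]
\end{lemma}
\begin{proof}
Let $\sigma=S^\epsilon_g-K$ and $\nu=\frac12(\sigma+P\sigma)$. We use the norm of $L^1(\chi\,dx)$. As $c\to0$, the kernel of $P$ approaches the Euclidean kernel in $L^1$ in each variable, and $\chi(x)/\chi(y)\to1$ on its support. The Euclidean kernel and its square overlap. Hence $\|P\|\leq2$ and $\|P-P^2\|\leq2-c_0$ for some $c_0(n)>0$. The identity
\[
\sigma=2\nu-P\nu-\tfrac12(P-P^2)\sigma
\]
now gives $\|\sigma\|\leq C\|\nu\|$. Finally, $\int\chi\sigma\geq\int\chi\nu-o(1)\|\sigma\|=\|\nu\|-2\|\nu_-\|-o(1)\|\sigma\|$.
\end{proof}

Next we measure how far $g$ is from flat, independently of coordinates. The \emph{strain} of a map $U\in H^1_{\rm loc}(\R^n;\R^n)$ and the \emph{local energy} of $g$ are
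\[
e_U=\dist\big(\nabla U\,g^{-1/2},SO(n)\big)\,,\qquad E(x)=\inf_U\int_{B(x,1)}e_U^2\,.
\]
The identity map shows that $E\leq C\|g-I\|_\infty^2$. We prove the next two lemmas in Appendix~\ref{sec:appendix}.

\begin{lemma}\label{lem:chart}
There are constants $A$ and $m$ with the following property. Suppose that $\|g-I\|_\infty\leq\delta$ with $\delta$ sufficiently small, and that $(w*E)(0)\leq\lambda^2$ with $\lambda>0$. Then there is an orientation-preserving diffeomorphism $\Phi$ of $\R^n$ such that $\Phi(0)=0$ and $\Phi_*g=I+\lambda h$, where $h$ has compact support, $\lambda\|h\|_\infty\leq A\delta$, and
\begin{equation}\label{eq:growth}
\int_{B(0,r)}|h|^2\leq Ar^m\qquad\text{for all }r\geq1\,.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:deturck}
Let $I+\lambda_ih_i$ be a small perturbation, where the $h_i$ have compact support and satisfy \eqref{eq:growth} for some fixed $A,m$. For large $i$, its Ricci-DeTurck flow $\tilde g^i_t$ satisfies
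\[
S_{\tilde g^i_1}=\lambda_i\,\varphi*Lh_i+\lambda_i^2Z_i\,,\qquad|Z_i(y)|\leq C(A,m)\langle y\rangle^m\,.
\]
If $h_i\to h$ in $L^2_{\rm loc}$, then $\lambda_i^{-1}\Rm_{\tilde g_2^i}\to\Rm^{(1)}(e^{2\Delta}h)$ locally uniformly, and $Z_i(0)$ converges to a number $Z(h)$. The functional $Z$ is continuous for $L^2_{\rm loc}$ convergence under a common bound \eqref{eq:growth}. If $k$ is smooth, all of its derivatives grow polynomially, and $Lk=0$, then
\begin{equation}\label{eq:Z}
Z(k)\geq\int\varphi\,S^{(2)}(k)\,.
\end{equation}
\end{lemma}

\subsection{The local estimate}

Given $K\in\R$, we define three functions on $\R^n$:
\[
\mathcal D=|K|+w*\big(E+|S_{\tilde g_1}|\big)\,,\qquad\mathcal R=w*|\Rm_{\tilde g_2}|^2\,,\qquad\mathcal B=w*(F_g^\epsilon-K)_-\,.
\]

\begin{lemma}\label{lem:blowup}
For every $\eta>0$ there is a $\vartheta>0$, and for every $\epsilon\leq\vartheta$ there is a $\delta>0$, such that the following holds. Suppose that $\|g-I\|_\infty\leq\delta$ and $|K|\leq\delta$. Let $x\in\R^n$ and $\lambda>0$ satisfy $\mathcal D(x)\leq\lambda^2$ and $\mathcal B(x)\leq\vartheta\lambda^2$. Then:
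\begin{enumerate}
\item[(a)] $S_{\tilde g_1}(x)\geq K-\eta\lambda^2$;
\item[(b)] if also $\mathcal R(x)\leq\vartheta\lambda^2$, then $E(x)\leq\eta\lambda^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that the lemma fails for some $\eta$. For each $j$ there is then an $\epsilon_j\leq1/j$ and a sequence of counterexamples $(g_i,K_i,\lambda_i)$ with $\vartheta=1/j$, $x=0$, and $\delta\to0$. After passing to subsequences, either (a) always fails or (b) always fails. Since $S_{\tilde g_1}$, $K_i$, and $E$ tend to $0$ uniformly, failure forces $\lambda_i\to0$. We first fix a large $j$ and write $\epsilon=\epsilon_j$.

\medskip\noindent\emph{Step 1: Choice of coordinates.}
By Lemma~\ref{lem:chart}, we may write $g_i=I+\lambda_ih_i$, a small perturbation that satisfies \eqref{eq:growth}. We make one more change of coordinates to control $\dv h_i$. Let $\Pi$ be a smooth frequency cutoff that equals $1$ near $0$ and is supported in $B(0,1)$. Let
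\[
X_i=(1-\Pi)(\Delta+\nabla\dv)^{-1}\dv h_i\,,\qquad k_i=h_i-2\sym\nabla X_i\,,
\]
so that $\dv k_i=\Pi\dv h_i$. The multiplier has order $-1$, and its kernel decays rapidly. Thus $X_i$ and $\nabla X_i$ satisfy a bound of the form \eqref{eq:growth}, and $\lambda_i\|X_i\|_{W^{1,4}}^2\to0$ on every ball.

Cut off $X_i$ at a radius that tends slowly to infinity, apply Lemma~\ref{lem:LT}, and push $g_i$ forward by $\Psi_i=\mathrm{id}+\lambda_iX_i'$. The new perturbation is $k_i\circ\Psi_i^{-1}+o(1)$ in $L^2_{\rm loc}$, and we call it $h_i$ from now on. It is small and satisfies \eqref{eq:growth} with a larger $A$, independent of $j$. Since $\Psi_i\to\mathrm{id}$ in $C^1$, a change of variables shows that $\int h_i\cdot\nabla\zeta_i\to0$ whenever $\zeta_i\rightharpoonup0$ in $H^1$ with supports in a fixed ball. That is, $\dv h_i$ is precompact in $H^{-1}_{\rm loc}$. Along a subsequence, $h_i\rightharpoonup h^j$, and $\dv h^j$ has Fourier support in the unit ball.

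By uniqueness of Ricci flow, the Ricci-DeTurck flows in the old and new coordinates are isometric. For $t\leq2$, the isometries are $2$-bi-Lipschitz and move the origin by $o(1)$. After a translation by $o(1)$, the isometry at $t=1$ fixes the origin. Our bounds on the weighted integrals of $|S_{\tilde g_1}|$, $|\Rm_{\tilde g_2}|^2$, and $(F^\epsilon-K_i)_-$ therefore persist up to a constant factor.

\medskip\noindent\emph{Step 2: The limit $i\to\infty$.}
Define $q_\epsilon$ by $\hat q_\epsilon(\xi)=\hat q(\epsilon\xi)$. Rescaling Section~\ref{sec:volume} to radius $\epsilon$, and normalizing $Y_i$ like $Q_\epsilon$, we have $S_{g_i}^\epsilon=\lambda_i\,q_\epsilon*Lh_i-\lambda_i^2Y_i$. For any integrable weight $\chi$, this gives
\begin{equation}\label{eq:tested}
\lambda_i^{-2}\int\chi\,(S^\epsilon_{g_i}-K_i)+\int\chi Y_i=\lambda_i^{-1}\int(q_\epsilon*\chi)\,Lh_i-\lambda_i^{-2}K_i\int\chi\,.
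\end{equation}
Let $w_0(y)=\langle y\rangle^{-(m+p+n+1)}$, and first take $\chi=\chi_0=\varphi*w_0$. We have $|q_\epsilon*w_0|\leq Cw_0$ uniformly in $\epsilon\le 1$. By Lemma~\ref{lem:deturck},
\[
\lambda_i^{-1}\,\varphi*Lh_i=\lambda_i^{-2}S_{\tilde g_1^i}-Z_i\,.
\]
Since $\mathcal D(0)\leq\lambda_i^2$, the right-hand side of \eqref{eq:tested} is bounded independently of $i$ and $j$. Lemma~\ref{lem:forman} then gives
\[
c\lambda_i^{-2}\int\chi_0|S^\epsilon_{g_i}-K_i|+\int\chi_0Y_i\leq C\,.
\]
For fixed $j$, Lemma~\ref{lem:straight} bounds the negative part of $Y_i$ in $L^1(\chi_0)$. So both $Y_i$ and $\lambda_i^{-2}S^\epsilon_{g_i}$ are bounded in $L^1(\chi_0)$, and hence $q_\epsilon*Lh^j=0$. By Lemma~\ref{lem:linear}, $Lh^j=0$. It follows that $\tr h^j$ also has Fourier support in the unit ball. By Lemmas~\ref{lem:straight} and~\ref{lem:shortcuts}, $h_i\to h^j$ strongly in $L^2_{\rm loc}$, and
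\begin{equation}\label{eq:first}
\int\chi_0\,Q_{\epsilon_j}(h^j)\leq C\,.
\end{equation}

We also need a sharp version of this bound. Define $\varphi_j$ by $\hat\varphi_j=\hat\varphi/\hat q_{\epsilon_j}$. By Lemma~\ref{lem:linear}, $\int\varphi_j=1$ and $\varphi_j\to\varphi$ in the Schwartz topology. Fix $b\in(0,1)$. For large $j$, the functions $\chi_j=\varphi_j+b\chi_0$ are weights that are comparable to $\chi_0$, with common bounds. With $\chi=\chi_j$, the right-hand side of \eqref{eq:tested} is
\[
\lambda_i^{-2}\big(S_{\tilde g_1^i}(0)-K_i\big)-Z_i(0)+\mathcal O(b)\,.
\]
By Lemma~\ref{lem:forman}, the first term on the left of \eqref{eq:tested} is at least $-C/j$. If (a) fails, we conclude that
\begin{equation}\label{eq:second}
Z(h^j)+\int\chi_j\,Q_{\epsilon_j}(h^j)\leq-\eta+Cb+C/j\,,
\end{equation}
where $C$ is independent of $b$ and $j$.

\medskip\noindent\emph{Step 3: The limit $j\to\infty$.}
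The norms $\|h^j\|_{\chi_0}$ are bounded, by \eqref{eq:growth} and the Fourier supports of $\dv h^j$ and $\tr h^j$. By \eqref{eq:garding} and \eqref{eq:first}, a subsequence converges strongly in $L^2(\chi_0)$ to a tensor $h$, and $\int\chi_0(|h|^2+|\nabla h|^2)\leq C$. The Fourier supports give $\|h^j-h\|_{\chi_0}\to0$. Also $Lh=0$. For small $s>0$, let $k=e^{s\Delta}h$.

Suppose that (a) fails. Let $\mathcal Q_j=\int\chi_jQ_{\epsilon_j}$ and $\mathcal Q=-\int(\varphi+b\chi_0)S^{(2)}$. We expand
\[
\mathcal Q_j(h^j)=\mathcal Q_j(h^j-k)+2\mathcal Q_j(h^j,k)-\mathcal Q_j(k)\,.
\]
Applying \eqref{eq:garding} to the first term and \eqref{eq:bilinear} to the others gives
\[
\liminf_j\mathcal Q_j(h^j)\geq-C(b)\|h-k\|_{\chi_0}^2+2\mathcal Q(h,k)-\mathcal Q(k)\,.
\]
After an integration by parts, $\mathcal Q$ is continuous on $H^1(\chi_0)$. So the right-hand side tends to $\mathcal Q(h)$ as $s\to0$. In the same limit, \eqref{eq:Z} gives $Z(h)\geq\int\varphi S^{(2)}(h)$. By \eqref{eq:second},
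\[
-\eta+Cb\geq Z(h)+\mathcal Q(h)\geq-b\int\chi_0S^{(2)}(h)\geq-Cb\,.
\]
This is a contradiction when $b$ is small.

Suppose instead that (b) fails. The bound $\mathcal R(0)\leq\lambda_i^2/j$ gives $\Rm^{(1)}(e^{2\Delta}h)=0$. The heat operator is injective on tempered distributions, so $\Rm^{(1)}(h)=0$ and $\Rm^{(1)}(k)=0$. By Saint-Venant's compatibility theorem, $k=2\sym\nabla X$ for a smooth field $X$. On $B(0,3)$, the strain of $\mathrm{id}+\lambda_iX$ is at most $C\lambda_i|h_i-k|+\mathcal O(\lambda_i^2)$. Strain does not depend on the coordinates, so
\[
\eta\leq\limsup_j\limsup_i\lambda_i^{-2}E(0)\leq C\int_{B(0,3)}|h-k|^2\,.
\]
This is a contradiction when $s$ is small.
\end{proof}

\begin{proposition}\label{prop:local}
For every $\eta>0$ there are $\epsilon_1,\delta_1,C_\eta>0$ such that, if $\|g-I\|_\infty\leq\delta_1$ and $|K|\leq\delta_1$, then
\[
(S_{\tilde g_1}-K)_-\leq\eta\Big(|K|+w*|S_{\tilde g_1}|+w*|\Rm_{\tilde g_2}|^2\Big)+C_\eta\,w*(F_g^{\epsilon_1}-K)_-\,.
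\]
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:blowup}(b) with a small constant $\eta_0$ and its associated $\vartheta_0$. This gives $E\leq\eta_0\big(\mathcal D+(\mathcal B+\mathcal R)/\vartheta_0\big)$ everywhere. Convolve with $w$ and use $w*w\leq Cw$. If $\eta_0=\eta_0(n,p)$ is small, we can absorb $w*E$ to obtain
\[
\mathcal D\leq C_0\big(|K|+w*|S_{\tilde g_1}|+\mathcal R+\mathcal B\big)\,,
\]
where $C_0$ depends only on $n$ and $p$. Now apply Lemma~\ref{lem:blowup}(a) with $\eta/C_0$, its associated $\vartheta$, and $\lambda^2\downarrow\mathcal D+\mathcal B/\vartheta$. Both applications are valid for $\epsilon_1=\min(\vartheta_0,\vartheta)$ and sufficiently small $\delta_1$.
\end{proof}

\section{Main Results}\label{sec:main}

\subsection{Absorbing the curvature error}

We return to the closed manifold $(M,\bar g)$, with distance function $d$. Let $g_t$ be a Ricci flow as in Theorem~\ref{thm:flow}, and let $dV_t$ be its volume form. Let $u>0$ solve the conjugate heat equation $\partial_tu=-\Delta u+Su$ on $(0,t_0]$, with $\int u\,dV_t=1$. For any smooth function $f$,
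\begin{equation}\label{eq:dual}
\frac d{dt}\int fu\,dV_t=\int(\partial_tf-\Delta f)\,u\,dV_t\,.
\end{equation}
Define
\[
\mathsf m(t)=\int|\Rm|^2u\,dV_t\,,\qquad\mathsf r(t)=\int|\Ric|^2u\,dV_t\,.
\]
The evolution equation for scalar curvature gives $\frac d{dt}\int Su\,dV_t=2\mathsf r$. The next lemma shows that this gain controls the full curvature tensor.

\begin{lemma}\label{lem:conjugate}
There are $\beta_0,p_0,C$, depending only on $n$, with the following property. Suppose that $\beta\leq\beta_0$ and that $|\nabla\log u|\leq A$ at time $t_0$. Then there is a $t_1=t_1(\bar g,\beta,A)\in(0,t_0]$ such that, for $0<2\tau\leq t_1$,
\begin{gather}
u(x,\tau)\leq C\big(1+d(x,y)/\sqrt\tau\big)^{p_0}u(y,s)\quad\text{if }s\in\{\tau,2\tau\}\text{ and }d(x,y)^2\leq t_1\,,\label{eq:harnack}\\
\tau\,\mathsf m(2\tau)\leq C\int_\tau^{t_1}\mathsf r\,dt+\tau^{1/2}t_1^{-3/2}\,.\label{eq:RmRic}
\end{gather}
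\end{lemma}
\begin{proof}
Let $f=\log u$. Bochner's formula gives
\[
(-\partial_t-\Delta-2\nabla f\cdot\nabla)|\nabla f|^2\leq4|\Ric||\nabla f|^2+2|\nabla S||\nabla f|\,.
\]
By \eqref{eq:flow} and the maximum principle, $|\nabla f|\leq A(t_0/t)^{C\beta}+C\beta t^{-1/2}$. If $C\beta\leq\frac14$, we can choose $t_1$ so that $|\nabla f|\leq2C\beta t^{-1/2}$ for $t\leq t_1$. We also choose $t_1$ so that $\bar g$-balls of radius $10\sqrt{t_1}$ are nearly Euclidean.

At time $t\le t_1$, the function $u$ thus varies by a bounded factor on balls of radius $\sqrt t$. Let $\psi$ be a cutoff for such a ball. On the time interval $[t,\min(2t,t_1)]$, the derivative of $\int\psi u\,dV$ is $\int\nabla\psi\cdot\nabla u\,dV$, which is at most $Ct^{-1}\int\psi u\,dV$ in absolute value. Hence $u(x,t)$ changes by a bounded factor when $t$ doubles. To obtain \eqref{eq:harnack}, move forward in time to $\max(2\tau,d(x,y)^2)$, move from $x$ to $y$, and return.

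The second Bianchi identity expresses $\Delta\Rm$ in terms of $\nabla^2\Ric$ and terms quadratic in $\Rm$. Integrating by parts, and using the bounds on $\nabla f$ and $\Rm$, we obtain
\[
\int|\nabla\Rm|^2u\,dV_t\leq C_1\int|\nabla\Ric|^2u\,dV_t+\frac{C\beta}t\,\mathsf m\,.
\]
By \eqref{eq:dual} and the evolution equations for curvature,
\[
\mathsf m'\geq-2\int|\nabla\Rm|^2u\,dV_t-\frac{C\beta}t\,\mathsf m\,,\qquad\mathsf r'\leq-2\int|\nabla\Ric|^2u\,dV_t+\frac{C\beta}t\,\mathsf r\,.
\]
Therefore $(\mathsf m-C_1\mathsf r)'\geq-C\beta\,\mathsf m/t$. When $C\beta\leq\frac12$, this implies
\[
\big(t^{1/2}(\mathsf m-C_1\mathsf r)\big)'\geq-\tfrac12C_1t^{-1/2}\,\mathsf r\,.
\]
Integrate from $2\tau$ to $t_1$. We have $\mathsf m(t_1)\leq t_1^{-2}$, and the inequality for $\mathsf r'$ gives $\tau\,\mathsf r(2\tau)\leq C\int_\tau^{2\tau}\mathsf r\,dt$. This proves \eqref{eq:RmRic}.
\end{proof}

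We can now prove the deterministic form of our main theorem.

\begin{theorem}\label{thm:deterministic}
For every $\eta>0$ there is a $\delta=\delta(n,\eta)>0$ with the following property. Given a smooth metric $\bar g$ on $M$ and $K\in\R$, there is an $\epsilon_0>0$ such that, if $g$ is smooth, $\|g-\bar g\|_\infty\leq\delta$, and $F_g^\epsilon\geq K$ on $M$ for one radius $\epsilon\leq\epsilon_0$, then some smooth metric $g'$ satisfies
\[
\|g'-\bar g\|_\infty\leq\eta\,,\qquad S_{g'}\geq K-\eta(1+|K|)\,.
\]
\end{theorem}
\begin{proof}
It suffices to prove this for small $\eta$, with $C(n)\eta$ in the conclusion. Let $p=p_0+n+3$, and take $\epsilon_1,\delta_1$ from Proposition~\ref{prop:local}. Fix a sufficiently small $\beta\leq\min(\beta_0,\eta)$. Let $\delta$ be a small multiple of the minimum of $\delta_1$ and the constant in Theorem~\ref{thm:flow}. We take $g'=\tilde g_{t_0}$.

Let $x_0$ minimize $S_{g_{t_0}}$. By \eqref{eq:flow}, this function is uniformly Lipschitz. Choose $u(\cdot,t_0)$ to be a smooth probability density that decays exponentially away from $x_0$. We can arrange that $|\nabla\log u|\leq A(\bar g,\eta)$ and
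\begin{equation}\label{eq:final}
\int Su\,dV_{t_0}\leq\min S_{g'}+\eta\,.
\end{equation}
Let $\tau=(\epsilon/\epsilon_1)^2$. Below, $C$ depends only on $n$. The $\mathcal O$ terms may depend on $\bar g,\eta,K$, but not on $g$.

Fix $x\in M$. In $\bar g$-normal coordinates at $x$, we have $|\bar g-I|\leq\delta$ on a ball $B(0,2r_0)$, where $r_0=r_0(\bar g,\delta)$. Let $\zeta$ be a cutoff for this ball that equals $1$ on $B(0,r_0)$. We compare two Ricci-DeTurck flows. The first is the flow of $I+\zeta(g-I)$ on $\R^n$. The second is the flow of $g$ on $M$ with background $\bar g+\zeta(I-\bar g)$, which is isometric to $g_t$. They solve the same equation with the same initial value on $B(0,r_0)$.

Multiply lengths by $\tau^{-1/2}$. Then $\epsilon$ becomes $\epsilon_1$, and $K$ becomes $\tau K$, so Proposition~\ref{prop:local} applies to the first flow when $\epsilon$ is small. By Lemma~\ref{lem:localize}, the curvatures of the two flows at times $1$ and $2$ agree to every order in $\tau$ on half of the rescaled ball. Near the origin, the complement of that half contributes $\mathcal O(\tau^{(p-n)/2})=\mathcal O(\tau^{3/2})$ to each convolution. Scaling back, we obtain
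\begin{multline}\label{eq:onM}
(S_{g_\tau}(x)-K)_-\leq C\eta\Big(|K|+\int w_\tau(x,\cdot)\,|S|\,dV_\tau\\+\tau\int w_\tau(x,\cdot)\,|\Rm|^2dV_{2\tau}\Big)+\mathcal O(\tau^{1/2})\,,
\end{multline}
where $w_\tau(x,y)=\tau^{-n/2}(1+d(x,y)/\sqrt\tau)^{-p}$. By \eqref{eq:flow}, we may restrict both integrals to $d(x,y)^2\leq t_1$ at a further cost of $\mathcal O(\tau^{1/2})$.

Let $a=\int(S-K)_-u\,dV_\tau$ and $s=\int(S-K)u\,dV_\tau$. Then $\int|S|u\,dV_\tau\leq|K|+s+2a$. Integrating \eqref{eq:onM} against $u\,dV_\tau$ and using \eqref{eq:harnack} and \eqref{eq:RmRic} gives
\[
a\leq C\eta\Big(|K|+\max(s,0)+a+\int_\tau^{t_1}\mathsf r\,dt\Big)+\mathcal O(\tau^{1/2})\,.
\]
If $s<0$, we absorb the term $C\eta a$ and use $s\geq-a$. For small $\eta$, we find that
\[
s\geq-C\eta|K|-\int_\tau^{t_1}\mathsf r\,dt-\mathcal O(\tau^{1/2})\,.
\]
This also holds if $s\geq0$. Since $\frac d{dt}\int Su\,dV_t=2\mathsf r$, we conclude that
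\begin{equation}\label{eq:surplus}
\int Su\,dV_{t_0}\geq K-C\eta|K|+\int_\tau^{t_0}\mathsf r\,dt-\mathcal O(\tau^{1/2})\,.
\end{equation}
Together with \eqref{eq:final}, this proves the theorem for sufficiently small $\epsilon_0$.
\end{proof}

\subsection{Proof that lower bounds on scalar Forman curvature pass to the limit}

\begin{lemma}\label{lem:sampling}
For a sampling sequence with a continuous limit, both
\[
\max_{x\in G_i}\big|\widehat{\sfc}(x)-F^{\epsilon_i}_{g_i}(x)\big|\qquad\text{and}\qquad\min_{G_i}F^{\epsilon_i}_{g_i}-\min_MF^{\epsilon_i}_{g_i}
\]
tend to $0$ in probability.
\end{lemma}
\begin{proof}
We drop the index $i$ and write $v(x)=\vol B^{g}(x,\epsilon)/(v_n\epsilon^n)$. For large $i$, the metric is uniformly close to Euclidean on every ball of radius $10\epsilon$, so $v=1+o(1)$. Conditional on a node $x$, both $\deg(x)$ and $\sum_{y\sim x}v(y)$ are sums of independent bounded variables. Apply Bernstein's inequality and a union bound. With probability tending to $1$, every node satisfies
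\[
\Big|\frac{\deg(x)}{\bar k}-v(x)\Big|+\Big|\frac1{\deg(x)}\sum_{y\sim x}v(y)-Pv(x)\Big|\leq C\Big(\frac{\log N}{N\epsilon^n}\Big)^{1/2}=o(\epsilon^2)\,.
\]
Since $1/\bar k=o(\epsilon^2)$ as well, the first claim follows from \eqref{eq:Seps}.

With probability tending to $1$, every point of $M$ is within $s=C(\log N/N)^{1/n}$ of a node. By Lemma~\ref{lem:shell}, $F_g^\epsilon$ changes by at most $C\epsilon^{-2}(s/\epsilon)^{1/2}$ over this distance. This tends to $0$ because $N\geq\epsilon^{-6n}$.
\end{proof}

\begin{theorem}\label{thm:main}
Consider a sampling sequence with a continuous limit $g$, and suppose that
\[
\limsup_i\,\mathbb P\Big[\min_{x\in G_i}\widehat{\sfc}(x)\geq K\Big]>0\,.
\]
Then $g$ is a uniform limit of smooth metrics with scalar curvature at least $K-o(1)$. If $g$ is smooth, then $S_g\geq K$. If $K>0$, then $M$ carries a metric of positive scalar curvature.
\end{theorem}
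\begin{proof}
The functions $F_{g_i}^{\epsilon_i}$ are not random. By Lemma~\ref{lem:sampling}, they are at least $K-o(1)$ along a subsequence. Given $\eta>0$, choose a smooth $\bar g$ with $\|g-\bar g\|_\infty<\min(\eta,\delta(n,\eta))$. For large $i$ in the subsequence, Theorem~\ref{thm:deterministic} applies to $g_i$ with the lower bound $K-\eta$. Letting $\eta\to0$ proves the first and third claims. The second follows from the first, because scalar curvature lower bounds are preserved when smooth metrics converge uniformly to a smooth metric \cite{Gromov,Bamler}.
\end{proof}

\subsection{The generalized Geroch conjecture near flat metrics}

\begin{theorem}\label{thm:torus}
There is a $\delta(n)>0$ with the following property. Let $\bar g$ be a flat metric on the $n$-torus, and let $g$ be a smooth metric with $\|g-\bar g\|_\infty\leq\delta(n)$. If, for some $r>0$, every ball of radius $r$ in the universal cover of $g$ has volume at most $v_nr^n$, then $g$ is flat.
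\end{theorem}
\begin{proof}
Fix a small $\eta=\eta(n)$, and take $\delta$ from the proof of Theorem~\ref{thm:deterministic}. Regard $g$ as a periodic matrix-valued function, and let $g^j(x)=g(jx)$. Then $\|g^j-\bar g\|_\infty\leq\delta$, and $F^{r/j}_{g^j}\geq0$ for large $j$. We apply \eqref{eq:surplus} to $g^j$ with $K=0$ and $\tau=\tau_0/j^2$, where $\tau_0=(r/\epsilon_1)^2$. The left-hand side is at most $C/t_0$, so $\int_\tau^{2\tau}\mathsf r\,dt$ is bounded as $j\to\infty$.

The Ricci flow of $g^j$ is a rescaled lift of the Ricci flow $g_t$ of $g$. For $t\in[\tau,2\tau]$, the gradient bound in the proof of Lemma~\ref{lem:conjugate} shows that $u$ varies by a bounded factor on each period cell. Hence
\[
\int_\tau^{2\tau}\mathsf r\,dt\geq cj^2\int_{\tau_0}^{2\tau_0}\int|\Ric_{g_t}|^2\,dV_t\,dt\,,
\]
with $c>0$ independent of $j$. It follows that $g_{\tau_0}$ is Ricci-flat. By backward uniqueness of Ricci flow \cite{Kotschwar}, $g=g_{\tau_0}$. A Ricci-flat torus is flat by Bochner's theorem.
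\end{proof}

\section{Conclusions}

Scalar Ollivier-Ricci curvature and scalar Forman curvature have the same limit on a fixed smooth manifold, but positive lower bounds on them carry different information. Fine structure in the metric can add volume while leaving distances almost unchanged. Scalar Ollivier-Ricci curvature responds to the Laplacian of the added volume, which can have either sign. Scalar Forman curvature responds to the added volume itself, and it decreases. Thus, among the sampling sequences that we consider, only the latter certifies positive scalar curvature when $n\geq3$.

Our results have several limitations. Uniform closeness to a reference metric is an assumption on the sampled space, and it cannot be read off from the graph. The normalization of $\widehat{\sfc}$ requires the volume of $M$. The constants $\delta$ and $\epsilon_0$ come from compactness arguments and are not explicit. Theorem~\ref{thm:torus} does not address metrics that are far from flat. Finally, the gain in \eqref{eq:conf} vanishes when $n=2$, and we do not know whether Theorem~\ref{intro:flex} holds for surfaces.

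\appendix
\section{Technical Details}\label{sec:appendix}

\begin{proof}[Proof of Lemma~\ref{lem:chart}]
All boxes below have uniformly bounded ratios of side lengths. Call a map \emph{nearly rigid} if its strain is at most $C\delta$ almost everywhere. Such a map is $(1+C\delta)$-bi-Lipschitz on a box (compare \cite{John}). Indeed, Theorem~\ref{thm:FJM} and the Poincar\'e inequality, summed over dyadic scales, place it uniformly within $C\delta s$ of a rigid motion on each sub-box of diameter $s$.

\medskip\noindent\emph{Truncation.}
Let $U$ be a map, let $\ell=C_2\delta$ with $C_2$ large, and let $\Omega$ be the union of the open cubes on which the mean of $e_U^2$ exceeds $\ell^2$. Let $D_k$ be Whitney cubes for $\Omega$, with sides $s_k$ and a partition of unity $\psi_k$. A fixed dilate of $D_k$ is not contained in $\Omega$. By Theorem~\ref{thm:FJM}, there is a rigid motion $T_k$ such that $|\nabla(U-T_k)|^2+s_k^{-2}|U-T_k|^2$ has mean at most $C\ell^2$ on this dilate. Define
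\[
U'=U+\sum_k\psi_k\,(T_k-U)\,.
\]
The sum converges in $H^1_{\rm loc}$, and $\nabla U'=\nabla U$ almost everywhere outside $\Omega$. On $D_k$, we have $\nabla U'=\nabla T_k+\sum_l\nabla\big(\psi_l(T_l-T_k)\big)=\nabla T_k+\mathcal O(\ell)$. Thus $U'$ is nearly rigid. The weak maximal inequality gives $\ell^2|\Omega|\leq C\int e_U^2$, so $\int e_{U'}^2\leq C\int e_U^2$.

The same construction works for a map on a box $D$, and it yields a map on the concentric box $aD$ for any fixed $a<1$. To see this, extend $e_U$ by zero. We may assume that the mean of $e_U^2$ on $D$ is at most $C\delta^2$, since otherwise the identity is a better map. If $C_2=C_2(n,a)$ is large, then $|\Omega|/|D|$ is so small that all relevant dilates lie in $D$.

\medskip\noindent\emph{Gluing.}
Let $U_1,U_2$ be nearly rigid on a box $D$ of diameter $s$. The gradient of $U_2\circ U_1^{-1}$ is within $C(e_{U_1}+e_{U_2})$ of $SO(n)$. By Theorem~\ref{thm:FJM}, after composing $U_2$ with a rigid motion,
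\[
\int_D\Big(|\nabla(U_1-U_2)|^2+s^{-2}|U_1-U_2|^2\Big)\leq C\int_D\big(e_{U_1}^2+e_{U_2}^2\big)\,.
\]
We can therefore interpolate between $U_1$ and $U_2$ with a cutoff, and the integral of the squared strain grows by at most a constant factor.

Let $\mathcal E(D)$ be the infimum over $U$ of the mean of $e_U^2$ on $D$. Take two translates of a box that overlap by half, truncate a nearly optimal map on each, and glue. Do this once in each coordinate direction, with $a^n=5/6$. We find that $\mathcal E$ of a cube of side $5s/4$ is at most $C$ times the supremum of $\mathcal E$ over cubes of side $s$ within distance $Cs$.

A cube of diameter $1$ centered at $y$ lies in $B(y',1)$ whenever $|y-y'|\leq\frac12$. By hypothesis, it has $\mathcal E\leq C\lambda^2\langle y\rangle^p$. By induction, there is an $m_1>0$ such that the cubes $D^k=[-2^k,2^k]^n$, $k\geq0$, satisfy $\mathcal E(D^k)\leq C\lambda^22^{km_1}$.

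\medskip\noindent\emph{The global map.}
Choose a nearly rigid map $U_k$ on $D^k$ with mean squared strain at most $C\lambda^22^{km_1}$. At the first $k$ with $\lambda^22^{km_1}\geq\delta^2$, use the identity of $\R^n$ instead, and stop. Successively align $U_{k+1}$ with $U_k$ on $D^k$, and interpolate on $D^k\setminus\frac12D^k$. The resulting map $U$ is a rigid motion outside a compact set, and
\[
\int_{B(0,r)}e_U^2\leq Cr^n\min(\lambda^2r^{m_1},\delta^2)\qquad\text{for }r\geq1\,.
\]
Truncate $U$ once more. If $C_2$ is large, this bound shows that every cube in the definition of $\Omega$ that meets $B(0,r)$ has side at most $r$. Hence $\ell^2|\Omega\cap B(0,r)|\leq C\int_{B(0,Cr)}e_U^2$, and $U'$ satisfies the same bound as $U$. The set $\Omega$ is bounded because $e_U$ has compact support.

Finally, mollify $U'$ at a very small scale. By Theorem~\ref{thm:FJM} on small balls, the result is still nearly rigid, so it is a diffeomorphism. It is still a rigid motion outside a compact set. Let $\Phi$ be its translate with $\Phi(0)=0$. The lemma follows from $|\Phi_*g-I|\circ\Phi\leq Ce_\Phi$.
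\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:deturck}]
With $H=\tilde g^i_t-I$, the Ricci-DeTurck equation has the form \cite{KL}
\begin{equation}\label{eq:RDT}
\partial_tH-\Delta H=\dv\big(A_1(H)\nabla H\big)+A_0(H)(\nabla H,\nabla H)\,,
\end{equation}
where $A_0,A_1$ are smooth and $A_1(0)=0$. By Theorem~\ref{thm:flow}, $\|H\|_\infty=o(1)$. Fix $x$ and let $\chi(y)=e^{-\langle y-x\rangle}$. Testing \eqref{eq:RDT} against $\chi H$ gives
\begin{equation}\label{eq:energy}
\sup_{t\leq2}\int\chi|H_t|^2+\int_0^2\!\!\int\chi|\nabla H|^2\leq C\int\chi|H_0|^2\leq C\lambda_i^2\langle x\rangle^m\,.
\end{equation}
For $t\geq\frac14$, we may regard \eqref{eq:RDT} as a linear system with bounded smooth coefficients. Interior estimates give $|\nabla^kH_t(x)|\leq C_k\lambda_i\langle x\rangle^{m/2}$ for $\frac12\leq t\leq2$.

Let $D_t=H_t-e^{t\Delta}H_0$. Split Duhamel's formula at time $\frac12$. Using \eqref{eq:energy} on the first part and the pointwise bounds on the second, we obtain $|\nabla^kD_t(x)|\leq C_k\lambda_i^2\langle x\rangle^m$ for $1\leq t\leq2$. This proves the bound on $Z_i$ and the claim about $\Rm$.

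Since $\|D\|_\infty=o(1)$, testing the equation for $D$ against $\chi D$ shows that $D$ satisfies \eqref{eq:energy} with $o(\lambda_i^2)\langle x\rangle^m$ on the right. If $h_i\to h$, then $H/\lambda_i$ thus converges to $h_t=e^{t\Delta}h$ in this energy norm. Consequently $D_1/\lambda_i^2\to h^{(2)}_1$ locally smoothly, where $h_t^{(2)}$ is the Duhamel integral of the quadratic part of \eqref{eq:RDT}, evaluated on $h_t$. We obtain $Z(h)=z_1(0)$, where
\[
z_t=Lh_t^{(2)}+S^{(2)}(h_t)\,.
\]
The same estimates for the heat equation show that $Z$ is continuous.

Under Ricci-DeTurck flow, $\partial_tS=\Delta_{\tilde g}S+2|\Ric|^2+W\cdot\nabla S$, where $W=\mathcal O(|\nabla H|)$. Take $h=k$ and expand this identity formally to second order. The first-order term $Le^{t\Delta}k$ of $S$ vanishes, so $\partial_tz-\Delta z$ is twice the squared norm of the linearized Ricci tensor. Since $z_0=S^{(2)}(k)$ and $z$ grows polynomially, \eqref{eq:Z} follows.
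\end{proof}

\begin{lemma}\label{lem:localize}
Let $H,H'$ be smooth solutions of \eqref{eq:RDT} on $B(0,R)\times[0,2]$ with the same initial value, where $R\geq4$. Suppose that both satisfy the first bound in \eqref{eq:flow}, with $\beta$ smaller than a dimensional constant. Then for every $k$ and $1\leq t\leq2$,
\[
\|H_t-H_t'\|_{C^2(B(0,R/2))}\leq C_kR^{-k}\,.
\]
\end{lemma}
\begin{proof}
Let $D=H-H'$, and let $\zeta$ be a cutoff. Subtract the equations and test against $\zeta^2D$. Since $|\nabla H|,|\nabla H'|\leq\beta t^{-1/2}$,
\[
\frac d{dt}\int\zeta^2|D|^2\leq\frac1{2t}\int\zeta^2|D|^2+C\int|\nabla\zeta|^2|D|^2\,.
\]
By smoothness, $t^{-1/2}\int\zeta^2|D|^2\to0$ as $t\to0$. Integration gives $\sup_t\int\zeta^2|D|^2\leq C\sup_t\int|\nabla\zeta|^2|D|^2$. Apply this to any fixed number of nested cutoffs between the radii $3R/4$ and $R$. Each step gains a factor $R^{-2}$. Interpolation with the bound on third derivatives completes the proof.
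\end{proof}

\begin{lemma}\label{lem:shell}
Suppose that $g$ is sufficiently close to $I$ on $B(x,5\epsilon)$ in the uniform norm, depending only on $n$. For $s\leq\epsilon/2$, the set $\{y:|d_g(x,y)-\epsilon|\leq s\}$ has volume at most $C(s/\epsilon)^{1/2}\epsilon^n$.
\end{lemma}
\begin{proof}
The set lies within $2s$ of the geodesic sphere $\Sigma$ of radius $\epsilon-s$. Let $\Sigma'$ be the part of $\Sigma$ in a ball of radius $r\leq\epsilon/2$. Move each point of $\Sigma'$ a distance $r$ along a minimizing geodesic toward $x$, and let $Z$ be the resulting set. Every point of $\Sigma'$ has $g$-distance exactly $r$ from $Z$.

Let $Z_t$ be the Euclidean $t$-neighborhood of $Z$. The ratio $|Z_t|/t^n$ is nonincreasing. For finite sets this follows from the convexity of Voronoi cells, and in general it follows by approximation. Fix a small $a>0$, and suppose that $|g-I|$ is much smaller than $a$. Then the $ar$-neighborhood of $\Sigma'$ lies in $Z_{(1+2a)r}\setminus Z_{(1-2a)r}$, which has volume at most $Car^n$. So $\Sigma'$ is covered by $Ca^{1-n}\leq a^{1/2-n}$ balls of radius $ar$. By iteration, $\Sigma$ is covered by $C(\epsilon/s)^{n-1/2}$ balls of radius $s$.
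\end{proof}

\begin{thebibliography}{99}
\bibitem{AF} E. Acerbi and N. Fusco, An approximation lemma for $W^{1,p}$ functions, in \emph{Material Instabilities in Continuum Mechanics}, Oxford Univ. Press, 1988.
\bibitem{ALP} M. Arnaudon, X.-M. Li, and B. Petko, Coarse Ricci curvature of weighted Riemannian manifolds, arXiv:2303.04228.
\bibitem{Bamler} R. Bamler, A Ricci flow proof of a result by Gromov on lower bounds for scalar curvature, \emph{Math. Res. Lett.} 23 (2016).
\bibitem{Bernstein} M. Bernstein, V. de Silva, J. Langford, and J. Tenenbaum, Graph approximations to geodesics on embedded manifolds, technical report, 2000.
\bibitem{BD} D. Brill and S. Deser, Variational methods and positive energy in general relativity, \emph{Ann. Physics} 50 (1968).
\bibitem{BI} D. Burago and S. Ivanov, On asymptotic volume of tori, \emph{Geom. Funct. Anal.} 5 (1995).
\bibitem{BG} P. Burkhardt-Guim, Pointwise lower scalar curvature bounds for $C^0$ metrics via regularizing Ricci flow, \emph{Geom. Funct. Anal.} 29 (2019).
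\bibitem{CZ} B.-L. Chen and X.-P. Zhu, Uniqueness of the Ricci flow on complete noncompact manifolds, \emph{J. Differential Geom.} 74 (2006).
\bibitem{CV} O. Chodosh and N. Vikman, Macroscopic scalar curvature bounds on surfaces, arXiv:2609.00186.
\bibitem{Cooke} R. G. Cooke, A monotonic property of Bessel functions, \emph{J. London Math. Soc.} 12 (1937).
\bibitem{Deng} J. Deng, Curvature-dimension condition meets Gromov's $n$-volumic scalar curvature, \emph{SIGMA} 17 (2021), 013.
\bibitem{Forman} R. Forman, Bochner's method for cell complexes and combinatorial Ricci curvature, \emph{Discrete Comput. Geom.} 29 (2003).
\bibitem{FJM} G. Friesecke, R. James, and S. M\"uller, A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity, \emph{Comm. Pure Appl. Math.} 55 (2002).
\bibitem{TW} N. Garc\'ia Trillos and M. Weber, Continuum limits of Ollivier's Ricci curvature on data clouds: pointwise consistency and global lower bounds, arXiv:2307.02378.
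\bibitem{Gray} A. Gray, The volume of a small geodesic ball of a Riemannian manifold, \emph{Michigan Math. J.} 20 (1973).
\bibitem{Gromov} M. Gromov, Dirac and Plateau billiards in domains with corners, \emph{Cent. Eur. J. Math.} 12 (2014).
\bibitem{GL} M. Gromov and H. B. Lawson, Spin and scalar curvature in the presence of a fundamental group I, \emph{Ann. of Math.} 111 (1980).
\bibitem{GuthICM} L. Guth, Metaphors in systolic geometry, arXiv:1003.4247.
\bibitem{Guth} L. Guth, Volumes of balls in large Riemannian manifolds, \emph{Ann. of Math.} 173 (2011).
\bibitem{HB0} A. Hickok and A. J. Blumberg, An intrinsic approach to scalar-curvature estimation for point clouds, arXiv:2308.02615.
\bibitem{HB} A. Hickok and A. J. Blumberg, Discrete scalar curvature as a weighted sum of Ollivier-Ricci curvatures, arXiv:2510.04936.
\bibitem{Hoorn} P. van der Hoorn, G. Lippner, C. Trugenberger, and D. Krioukov, Ollivier curvature of random geometric graphs converges to Ricci curvature of their Riemannian manifolds, arXiv:2009.04306.
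\bibitem{John} F. John, Rotation and strain, \emph{Comm. Pure Appl. Math.} 14 (1961).
\bibitem{KL} H. Koch and T. Lamm, Geometric flows with rough initial data, \emph{Asian J. Math.} 16 (2012).
\bibitem{Kotschwar} B. Kotschwar, Backwards uniqueness for the Ricci flow, \emph{Int. Math. Res. Not.} (2010).
\bibitem{LT} M.-C. Lee and P. Topping, Metric limits of manifolds with positive scalar curvature, arXiv:2203.01223.
\bibitem{LP} M. Lewicka and M. R. Pakzad, Scaling laws for non-Euclidean plates and the $W^{2,2}$ isometric immersions of Riemannian metrics, \emph{ESAIM Control Optim. Calc. Var.} 17 (2011).
\bibitem{MY} L. Mazurowski and X. Yao, Scalar curvature under weak limits of manifolds, arXiv:2605.03136.
\bibitem{Ollivier} Y. Ollivier, Ricci curvature of Markov chains on metric spaces, \emph{J. Funct. Anal.} 256 (2009).
\bibitem{OllivierSurvey} Y. Ollivier, A survey of Ricci curvature for metric spaces and Markov chains, \emph{Adv. Stud. Pure Math.} 57 (2010).
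\bibitem{SY} R. Schoen and S.-T. Yau, On the structure of manifolds with positive scalar curvature, \emph{Manuscripta Math.} 28 (1979).
\bibitem{Simon} M. Simon, Deformation of $C^0$ Riemannian metrics in the direction of their Ricci curvature, \emph{Comm. Anal. Geom.} 10 (2002).
\bibitem{Sreejith} R. P. Sreejith, K. Mohanraj, J. Jost, E. Saucan, and A. Samal, Forman curvature for complex networks, \emph{J. Stat. Mech.} (2016), 063206.
\bibitem{WW} C. Wang and Z. Wang, Distributional scalar curvature and small ball volumes, arXiv:2611.39757.
\end{thebibliography}

\end{document}
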